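# A Computational Threshold for Linear Regression Without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider well-specified linear regression from $n$ i.i.d. samples in dimension $d$, when the response has only a bounded conditional moment of order $\alpha\in(1,2)$. Let $q=\alpha/(\alpha-1)$. For every covariate distribution, we show that one can predict with $L_q$ error of order $(d/n)^{1/q}$, and that this rate is minimax optimal. In particular, only an $O(d/(n\epsilon^q))$ fraction of the population is mispredicted by more than $\epsilon$.

Our main result determines when this is possible in polynomial time. For covariates with bounded kurtosis and leverage, the threshold is $\alpha=6/5$. We give an efficient algorithm that attains the optimal rate above the threshold and loses only a logarithmic factor at it. Below the threshold, assuming the bipartite planted clique conjecture, every efficient algorithm must replace $d$ by $d^{(q+2)/8-o(1)}$, an arbitrarily large power as $\alpha\to1$. With $p\ge4$ bounded covariate moments, the threshold is $1+1/(p+1)$. For $\alpha>4/3$, the optimal rate is efficiently attainable with no assumption on the covariates.

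## 1 Introduction

For data with only $\alpha<2$ moments, the optimal rates for mean estimation are known and are attained in polynomial time [Devroye et al., 2016; Cherapanamjeri et al., 2022]. Tajdini, Lee, Scarlett and Jamieson [2026] recently treated linear regression. They obtained the optimal root-mean-square error $(d/n)^{(\alpha-1)/\alpha}$ through an efficient reduction to the finite-variance case. These results suggest that losing the variance costs samples but creates no computational difficulty. We show that this holds only down to a critical value of $\alpha$, once predictions must be reliable throughout the population.

We work in their prediction model.

**Assumption 1 (Linear model and response moment).** There is $\theta^*\in\mathbb R^d$ such that, almost surely,
$$\mathbb E[y\mid x]=x^\top\theta^*,\qquad \mathbb E[|y|^\alpha\mid x]\le 1,$$
where $1<\alpha<2$. The conditional law of $y$ is otherwise arbitrary.

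A moment bound $\nu$ reduces to this case on dividing $y$ by $\nu^{1/\alpha}$. Write $f(x)=x^\top\theta^*$, so that $|f|\le1$ almost surely, and let $q=\alpha/(\alpha-1)>2$.

With finite variance, a mean squared error of order $d/n$ gives two further guarantees for free. First, only an $O(d/n)$ fraction of the population suffers a constant error. Second, every subpopulation of mass $\gamma$ gets the optimal rate for its own $\gamma n$ samples. Without a variance, the optimal mean squared error gives neither. The loss that gives both is
$$\mathcal L(\hat h)=\mathbb E_x|\hat h(x)-f(x)|^q .$$
Indeed, by the Markov and Jensen inequalities, $\mathcal L(\hat h)\le d/n$ implies
$$\Pr_x\big(|\hat h-f|>\epsilon\big)\le\frac{d}{n\epsilon^q},\qquad \mathbb E_x\big[(\hat h-f)^2\mid x\in S\big]^{1/2}\le\Big(\frac{d}{\gamma n}\Big)^{\frac{\alpha-1}{\alpha}}$$
for every $\epsilon>0$ and every set $S$ of mass $\gamma$. The case $\gamma=1$ is the rate of Tajdini et al. This leads to our question:

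> *Is $\mathcal L(\hat h)=O(d/n)$ attainable without a variance, and is it attainable in polynomial time?*

The first answer is always yes.

**Proposition 1 (Informal).** For every $\alpha$ and every covariate distribution, an exponential-time learner achieves $\mathbb E\mathcal L(\hat h)=O(d/n)$. This is minimax optimal, even among covariates with bounded kurtosis and leverage.

The second answer depends on $\alpha$.

**Proposition 2 (Informal).** Suppose the covariates have bounded kurtosis and leverage. A polynomial-time learner achieves $\mathbb E\mathcal L(\hat h)=O(d/n)$ if $\alpha>6/5$, and $O(d\log^2(2d)/n)$ if $\alpha=6/5$. If $\alpha<6/5$ and the bipartite planted clique conjecture holds, then no polynomial-time learner achieves $d^\beta/n$ for any $\beta<(q+2)/8$. This exponent exceeds $1$ exactly when $\alpha<6/5$.

**Contributions.**

- We give a new efficient predictor. It clips the responses at many levels and chooses among the levels separately at each test point (Theorem 1).
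- We prove hardness on exactly the complementary range of $\alpha$ (Theorem 5 and Corollary 1). The reduction applies to all efficiently computable predictors, linear or not. The hard instances have i.i.d. samples, covariates in $\{\pm1\}^d$, an exactly linear regression function, no contamination, and $n\ge d^2$.
- For arbitrary covariates, we determine the minimax rate and attain it efficiently when $\alpha>4/3$ (Theorems 2–4).
- We show that high confidence has its own threshold. With four covariate moments, the optimal loss at failure probability $e^{-d}$ is hard to attain for every $\alpha<4/3$ (Theorem 5(b)).

Unlike the algorithms of Tajdini et al., ours take $\alpha$ and the moment bound as inputs.

**Table 1.** Bounds on $n\mathcal L$, omitting $d^{o(1)}$ factors. "Regular" means Assumption 2 with $p=4$.

| Result | Covariates | $n\mathcal L$ | Efficient |
|---|---|---|---|
| Tajdini et al. [2026] with Hölder's inequality | regular | $d^{\max\{1,(q-2)/2\}}$ | if their subroutine is |
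| Theorem 1 | regular | $d^{\max\{1,(q-4)/2\}}$ | yes |
| Theorem 2 | arbitrary | $d^{\max\{1,(q-2)/2\}}$ | yes |
| Theorem 3 | arbitrary | $d$ | no |
| Theorem 4 (lower bound) | regular | $d$ | all learners |
| Theorem 5 (conditional lower bound, $q>6$) | regular | $d^{(q+2)/8}$ | all efficient learners |

### 1.1 Related Work

**Heavy-tailed regression.** Sun, Zhou and Fan [2020] obtained the rate $(d/n)^{1/q}$ for sub-Gaussian covariates, where the $L_2$ and $L_q$ errors of a linear predictor are comparable. Mourtada, Vaškevičius and Zhivotovskiy [2022] studied arbitrary covariates with finite variance. The closest work is Tajdini et al. [2026], whose guarantees are in $L_2$. Their lower bound hides the mean in rare large responses, a device we also use. Their hard design has kurtosis of order $d$, whereas ours have bounded kurtosis.

**Estimation techniques.** Selecting among confidence intervals is due to Lepski [1990] and Goldenshluger and Nemirovski [1997]. Our clipped sums follow Catoni [2012]. Theorem 3 fits a parameter to many robustly estimated linear functionals, as in Lugosi and Mendelson [2019] and Tajdini, Scarlett and Jamieson [2025]. The passage from fixed to random design is a leave-one-out argument in the tradition of Forster and Warmuth [2002].

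**Computational barriers.** Berthet and Rigollet [2013] used planted clique to establish a gap for sparse PCA. Brennan and Bresler [2020] stated the bipartite conjecture used here, supported it by low-degree and statistical query bounds, and applied its variants to problems including robust sparse regression. Barriers in dense regression have been studied under contaminated responses [Diakonikolas et al., 2026] and for exploiting samples with unusually small noise [Compton and Schramm, 2026]. A related tradeoff arises for halfspaces with label noise [Diakonikolas et al., 2023]. We know of no earlier computational lower bound for the present problem.

## 2 Prediction Algorithms

Write $[z]_t=\max\{-t,\min\{t,z\}\}$. We often use $(\alpha-1)(q-1)=1$ and $\alpha(q-1)=q$. The notation $\lesssim$ hides constants depending only on $\alpha$ and, under Assumption 2, on $p$ and $K$. A learner may be randomized. It is *efficient* if both training and evaluating its predictor take polynomial time. For $s\ge2$, define
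$$\Gamma_s(d)=\begin{cases}1,&q<s+2,\\ \log^2(2d),&q=s+2,\\ d^{(q-s-2)/2}\log^{(q-s)/2}(2d),&q>s+2.\end{cases}$$

### 2.1 Prediction Under Finite-Moment Design

**Assumption 2 (Moment comparison and leverage).** The matrix $\Sigma=\mathbb E[xx^\top]$ is positive definite. For some $p\ge4$ and $K\ge1$,
$$(\mathbb E|v^\top x|^p)^{1/p}\le K\sqrt{v^\top\Sigma v}\ \text{ for all }v,\qquad x^\top\Sigma^{-1}x\le K^2d\ \text{ almost surely}.$$

---

**Algorithm 1: Multiscale Clipping**

**Input:** samples $(x_i,y_i)_{i\le n}$, weights $\omega_i>0$, and a test point $x$.

1. Set $\Lambda=\sum_i\omega_i^{q-2}x_ix_i^\top$. If $x=0$ or $x\notin\operatorname{range}(\Lambda)$, return $0$.
2. Set $\sigma(x)=(x^\top\Lambda^+x)^{1/2}$ and $a_i=\omega_i^{q-2}x^\top\Lambda^+x_i$.
3. For $j\ge0$, set $u_j=q^2(j+1)$ and $r_j=2^{j(q-2)/2}\sqrt{u_j}\,\sigma(x)$. Let $J$ be the first index with $r_J\ge1$.
4. For $j<J$, set $\tau_{ij}=(2^j/\omega_i)^{q-1}$ and
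$$\hat m_j=\sum_i\big[a_i[y_i]_{\tau_{ij}}\big]_{r_j/u_j},\qquad I_j=[\hat m_j-4r_j,\ \hat m_j+4r_j].$$
Set $I_J=[-1,1]$.
5. Starting from $0$, project successively onto $I_0,I_1,\dots,I_J$. Return the result $\hat h(x)$.

---

With $\omega_i=(d/n)^{1/q}$, the levels play the following roles.

- **Base level.** Level $0$ clips $O(d)$ responses on average, as in the pruning step of Tajdini et al. Its bias is small in mean square but can be large at individual test points.
- **Higher levels.** Each further level halves the bound on the bias and increases the variance.
- **Pointwise selection.** A wide interval changes the prediction only where it contradicts the narrower ones. The larger variance is therefore paid only on a small set of test points.

**Theorem 1 (Efficient prediction).** Under Assumptions 1 and 2, Algorithm 1 with $\omega_i=(d/n)^{1/q}$ satisfies, for all $n$ and $d$,
$$\mathbb E\mathcal L(\hat h)\lesssim\Gamma_p(d)\,\frac dn .$$
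In particular, $\mathbb E\mathcal L(\hat h)\lesssim d/n$ whenever $\alpha>1+1/(p+1)$. The algorithm does not use $\Sigma$, $p$ or $K$.

### 2.2 Prediction Under Arbitrary Covariates

**Theorem 2 (Efficient distribution-free prediction).** Under Assumption 1 alone, an efficient learner satisfies $\mathbb E\mathcal L(\hat h)\lesssim\Gamma_2(d)\,d/n$. In particular, $\mathbb E\mathcal L(\hat h)\lesssim d/n$ whenever $\alpha>4/3$.

**Theorem 3 (Unrestricted computation).** Under Assumption 1 alone, the following hold for every $\alpha\in(1,2)$.

(a) There is a learner with $\mathbb E\mathcal L(\hat h)\lesssim d/n$.

(b) For $n\ge d$ and $\delta\in(0,1)$, there is a learner that satisfies, with probability at least $1-\delta$,
$$\mathcal L(\hat h)\lesssim\frac{d\log(en/d)+\log(1/\delta)}{n}.$$

**Remark 1 (Confidence).** The bounds in expectation hold with probability $1-\delta$ after multiplication by $O(\log(2/\delta))$. Train $M\asymp\log(2/\delta)$ predictors on disjoint blocks and take their pointwise median. Call a predictor good if its loss is at most eight times its expectation. With probability $1-\delta$, at least $3M/4$ are good. At each $x$, at least $M/4$ good predictors then err at least as much as the median. So the loss of the median is at most $4/M$ times the total loss of the good predictors.

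### 2.3 Proofs

The following three lemmas are proved in Appendix A.

**Lemma 1 (Clipped sums).** Let $Z_i$ be independent with $\sum_i\mathbb E|Z_i|^a\le M$, where $1<a\le2$. For all $t,u>0$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_i[Z_i]_t-\sum_i\mathbb EZ_i\Big|\le2Mt^{1-a}+tu .$$

A *fixed-design instance* consists of deterministic vectors $x_i$ and independent responses with $\mathbb Ey_i=x_i^\top\theta$ and $\mathbb E|y_i|^\alpha\le1$.

**Lemma 2 (Pointwise error).** Consider a fixed-design instance and weights $\omega_i>0$, and let $W=\sum_i\omega_i^q$. There are deterministic vectors $v_0,v_1,\dots$ with $v_j^\top\Lambda v_j\le W$ such that the following holds. For every $s\in[2,q]$ and every $x\in\operatorname{range}(\Lambda)$ with $|x^\top\theta|\le1$, Algorithm 1 satisfies
$$\mathbb E|\hat h(x)-x^\top\theta|^q\lesssim\sigma(x)^q+\sum_{j\ge0:\,2^{jq}\le W}\gamma_j\,\sigma(x)^{q-s}|x^\top v_j|^s,\tag{1}$$
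where $\gamma_j=(j+1)^{(q-s)/2}\,2^{jq(q-s-2)/2}$.

If $W\le2d$, the coefficients $\gamma_j$ in (1) sum to $O(\Gamma_s(d))$. The sign of $q-s-2$ is what produces the threshold.

**Lemma 3 (Fixed to random design).** Suppose a procedure returns fitted values $\hat f_i$ with $\mathbb E\sum_i|\hat f_i-x_i^\top\theta|^q\le D$ on every fixed-design instance of size $n+1$. Then, under Assumption 1, there is a learner with $\mathbb E\mathcal L(\hat h)\le2^{q+1}D/(n+1)$. It calls the procedure once per prediction.

*Proof of Theorem 1.* The loss is always at most $2^q$, so we may assume $n\ge C_Kd$ for a large constant $C_K$. Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Under the fourth-moment comparison, Oliveira [2016] shows that for such $n$ we have $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-2e^{-n/C_K}$. The complementary event contributes $O(1/n)$ to the expected loss.

Condition on covariates with $\hat\Sigma\succeq\Sigma/2$, and write $\omega=(d/n)^{1/q}$. Then $W=d$ and $\Lambda=d\omega^{-2}\hat\Sigma$. Hence
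$$\sigma(x)^2\le2K^2\omega^2\ \text{ almost surely},\qquad v_j^\top\Sigma v_j\le2\omega^2 .$$
Take $s=\min\{p,q\}$. Assumption 2 gives $\mathbb E_x|x^\top v_j|^s\lesssim\omega^s$. Averaging (1) over $x$ bounds the expected loss by $O(\omega^q\Gamma_s(d))$, and $\Gamma_s=\Gamma_p$. ∎

*Proof of Theorem 2.* Consider a fixed-design instance. Discard zero covariates, at which we predict $0$. The $\ell_q$ Lewis weights are the positive numbers satisfying
$$w_i^{2/q}=x_i^\top\Big(\sum_lw_l^{1-2/q}x_lx_l^\top\Big)^+x_i .$$
They exist, sum to at most $d$, and can be approximated to any constant factor in polynomial time [Cohen and Peng, 2015]. Choose $\omega_i$ with $w_i\le\omega_i^q\le2w_i$. Then $W\le2d$. Since $q>2$, the matrix $\Lambda$ dominates the matrix in parentheses, so $\sigma(x_i)\le\omega_i$. Therefore
$$\sum_i\sigma(x_i)^q\le2d,\qquad\sum_i\sigma(x_i)^{q-2}(x_i^\top v_j)^2\le v_j^\top\Lambda v_j\le2d .$$
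Run Algorithm 1 at each $x_i$ and sum (1) with $s=2$. The total is $O(d\,\Gamma_2(d))$, and Lemma 3 completes the proof. ∎

Theorem 3 is proved in Appendix B.

## 3 Lower Bounds

The first bound is unconditional and is proved in Appendix C.

**Theorem 4 (Statistical lower bound).** Let $p\ge4$ and $n\ge d$. For every learner, there is a distribution satisfying Assumptions 1 and 2 with $K=2\sqrt p$ under which $\mathcal L(\hat h)\ge c_\alpha d/n$ with probability at least $1/4$. Here $c_\alpha>0$ depends only on $\alpha$.

The second bound rests on the following conjecture.

**Assumption 3 (Bipartite planted clique; Brennan and Bresler, 2020).** Let $N_1,N_2\to\infty$ be polynomially related, and let $k_1=o(\sqrt{N_1})$ and $k_2=o(\sqrt{N_2})$. Consider a uniformly random matrix in $\{\pm1\}^{N_1\times N_2}$, and the same matrix with a uniformly random $k_1\times k_2$ submatrix set to $+1$. No randomized polynomial-time test distinguishes the two with advantage at least $1/3$ at all large sizes.

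**Theorem 5 (Computational lower bound).** Suppose Assumption 3 holds, and let $p\ge4$. Consider either of the following cases:

(a) $q>p+2$, $\ \beta<\min\big\{\frac{q+2}{8},\frac{q+2-p}{4}\big\}$, and $\delta=1/2$;

(b) $q>p$, $\ \beta<\min\big\{\frac{q+4}{8},\frac{q+4-p}{4}\big\}$, and $\delta=e^{-d}$.

Then there are $c>0$ and a polynomially bounded sample size $n=n(d)$ for which no efficient learner has the following guarantee. For all large $d$ and all distributions satisfying Assumptions 1 and 2 with $K=2\sqrt p$, with probability at least $1-\delta$,
$$\Pr_x\big(|\hat h(x)-f(x)|>c\big)\le d^\beta/n.\tag{2}$$

In both cases the upper limit on $\beta$ exceeds $1$. By Markov's inequality, $\mathbb E\mathcal L(\hat h)\le d^{1+o(1)}/n$ would give (2) with probability $1-o(1)$ for every $\beta>1$. Together with Theorem 1, this identifies the threshold.

**Corollary 1 (The threshold).** Suppose Assumption 3 holds, and fix $p\ge4$ and $K\ge2\sqrt p$. An efficient learner with $\mathbb E\mathcal L(\hat h)\le d^{1+o(1)}/n$, for all $n$ and all distributions satisfying Assumptions 1 and 2, exists if and only if
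$$\alpha\ge1+\frac1{p+1}.$$
For $p=4$, the threshold is $6/5$.

*Proof sketch for Theorem 5.* Take a sign matrix in which a $\rho$ fraction of the rows equal $+1$ on a hidden set $T$ of about $k$ columns, with $k$ just below $\sqrt d$. Multiply each row by a random sign, and use that sign as the response. The regression function is then about $\pm1$ on planted rows and $0$ elsewhere. It differs from the linear function $k^{-1}\sum_{j\in T}x_j$ by about $k^{-1/2}$.

Large responses of probability about $k^{-q/2}$ remove this difference while keeping the $\alpha$-moment bounded. If $n\ll k^{q/2}$, they never appear and the reduction can omit them. This alone gives hardness only for $q>8$.

To reach $q>6$, the reduction must produce about $k$ large responses whose covariates are correlated with the unknown set $T$. We draw these covariates first. We then erase columns of the input at random, so that the surviving part of the hidden set has the required correlation. A finite-difference choice of response values makes the regression function linear up to an undetectable error. This allows $n\approx k^{1+q/2}$ and $\rho\approx n^{-1/2}$. A predictor that errs on much less than a $\rho$ fraction of the population then recognizes the planted rows. Appendix D gives the full proof.

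**Remark 2 (Confidence term).** Theorem 3(b) gives loss $O(d\log(en/d)/n)$ with probability $1-e^{-d}$. By Theorem 5(b), no efficient learner matches this for any $q>p$. So the factor $\log(2/\delta)$ in Remark 1 cannot be made additive for Theorem 1 when $p<q\le p+2$. For $q\le p$, the $L_q$ and $L_2$ errors of linear predictors are comparable, and the problem becomes the one treated by Tajdini et al.

## 4 Conclusion

Without a variance, linear regression remains statistically solvable at the rate $\mathcal L\asymp d/n$ for every covariate distribution. Under bounded kurtosis and leverage, and assuming bipartite planted clique, this rate is efficiently attainable up to logarithms exactly when $\alpha\ge6/5$. Below that value, no efficient reduction to an efficient finite-variance procedure can attain it.

Three questions remain open. For arbitrary covariates, our results place the threshold between $6/5$ and $4/3$. For $p=4$ and $q>6$, they place the best efficient exponent of $d$ between $(q+2)/8$ and $(q-4)/2$. Finally, we have not addressed adaptation to an unknown moment order and scale.

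## Appendix A: Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1 (Clipped Sums)

Let $w=[z]_1$. Then $|w-z|\le|z|^a$ and $w^2\le|z|^a$, so
$$e^w\le1+w+w^2\le1+z+2|z|^a .$$
Applying this to $z=Z_i/t$ and using independence,
$$\mathbb E\exp\Big(\frac1t\sum_i[Z_i]_t\Big)\le\exp\Big(\frac1t\sum_i\mathbb EZ_i+2Mt^{-a}\Big).$$
Markov's inequality gives the upper tail. The lower tail follows on replacing $Z_i$ by $-Z_i$. ∎

### A.2 Proof of Lemma 2 (Pointwise Error)

The case $x=0$ is trivial, so assume $\sigma=\sigma(x)>0$. Let $b_{ij}=\mathbb E[y_i]_{\tau_{ij}}-x_i^\top\theta$. The moment bound gives
$$|b_{ij}|\le\tau_{ij}^{1-\alpha}=2^{-j}\omega_i,\qquad\mathbb E[y_i]_{\tau_{ij}}^2\le\tau_{ij}^{2-\alpha}=(2^j/\omega_i)^{q-2}.\tag{3}$$
Define $v_j=2^j\Lambda^+\sum_i\omega_i^{q-2}b_{ij}x_i$. This is the weighted least-squares fit to the values $2^jb_{ij}$, so
$$v_j^\top\Lambda v_j\le\sum_i\omega_i^{q-2}(2^jb_{ij})^2\le W .$$

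The coefficients $a_i$ satisfy $\sum_ia_ix_i=x$ and $\sum_ia_i^2\omega_i^{2-q}=\sigma^2$. By (3), the variables $Z_i=a_i[y_i]_{\tau_{ij}}$ therefore satisfy
$$\sum_i\mathbb EZ_i=x^\top\theta+2^{-j}x^\top v_j,\qquad\sum_i\mathbb EZ_i^2\le2^{j(q-2)}\sigma^2=r_j^2/u_j .$$
Apply Lemma 1 with $a=2$, $t=r_j/u_j$ and $u=u_j$. It shows that $|\hat m_j-\sum_i\mathbb EZ_i|\le3r_j$ with probability at least $1-2e^{-u_j}$. Thus, for $j<J$,
$$\Pr(x^\top\theta\notin I_j)\le2e^{-u_j}+\mathbf 1\{|x^\top v_j|>2^jr_j\}.\tag{4}$$

Let $j^*$ be the smallest index such that $I_{j^*},\dots,I_J$ all contain $x^\top\theta$. It exists because $I_J=[-1,1]$. After the projection onto $I_{j^*}$, the error is at most the length of that interval, which is at most $8r_{j^*}$. Later projections cannot increase the error. If $j^*=j+1$, then $x^\top\theta\notin I_j$. Since $r_{j+1}\le2^{q/2}r_j$, inequality (4) gives
$$\mathbb E|\hat h(x)-x^\top\theta|^q\lesssim r_0^q+\sum_{j\ge0}r_j^qe^{-u_j}+\sum_{j\ge0}r_j^q\,\mathbf 1\{|x^\top v_j|>2^jr_j\}.$$
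The first two terms are $O(\sigma^q)$ by the choice of $u_j$.

In the last sum, $|x^\top v_j|\le\sigma\sqrt W$ and $2^jr_j\ge2^{jq/2}\sigma$. So only indices with $2^{jq}\le W$ contribute. Each such term is at most
$$r_j^{q-s}2^{-js}|x^\top v_j|^s\lesssim(j+1)^{(q-s)/2}\,2^{j[(q-2)(q-s)/2-s]}\,\sigma^{q-s}|x^\top v_j|^s .$$
Finally, $(q-2)(q-s)/2-s=q(q-s-2)/2$, which proves (1). ∎

### A.3 Proof of Lemma 3 (Fixed to Random Design)

Given a test point $x$, set $x_{n+1}=x$. Draw independent fair bits $\zeta_1,\dots,\zeta_n$ and set $\zeta_{n+1}=0$. Run the procedure on $(x_i,\zeta_iy_i)_{i\le n+1}$ in uniformly random order, and return $2\hat f_{n+1}$. The unknown response $y_{n+1}$ is not needed, and all random choices can be made at training time.

Suppose instead that $\zeta_{n+1}$ were also a fair bit. Given the covariates, the input would be a fixed-design instance with parameter $\theta^*/2$. By exchangeability,
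$$\mathbb E|2\hat f_{n+1}-f(x_{n+1})|^q\le2^qD/(n+1).$$
Conditioning on $\zeta_{n+1}=0$ at most doubles this expectation. ∎

## Appendix B: Proof of Theorem 3 (Unrestricted Computation)

Consider a fixed-design instance with design matrix $X\ne0$. Let $\mathcal N$ be a $1/2$-net of the $\ell_q$ unit sphere in the column space of $X$, with $|\mathcal N|\le5^d$. For $v\in\mathcal N$, put $w^v_i=\operatorname{sign}(v_i)|v_i|^{q-1}$. Then $\|w^v\|_\alpha=\langle w^v,v\rangle=1$. By Hölder's inequality, every $z$ in the column space satisfies
$$\|z\|_q\le2\max_{v\in\mathcal N}\langle w^v,z\rangle.\tag{5}$$

Fix $u_0\ge d$, and let $\hat m_v=\sum_i[w_i^vy_i]_t$ with $t=u_0^{-1/\alpha}$. Apply Lemma 1 with $a=\alpha$ and $M=1$, together with a union bound. For every $u>0$, with probability at least $1-2e^{-u}$,
$$\max_v|\hat m_v-\langle w^v,X\theta\rangle|\le u_0^{1/q}(4+u/u_0).$$
Let $\hat\theta$ minimize the left side as a function of $\theta$. On the same event, (5) and the triangle inequality give
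$$\|X(\hat\theta-\theta)\|_q\le4u_0^{1/q}(4+u/u_0).\tag{6}$$

For (a), take $u_0=d$. Integrating (6) gives $\mathbb E\|X(\hat\theta-\theta)\|_q^q\lesssim d$, and Lemma 3 applies.

For (b), take $u=\log(4/\delta)$ and $u_0=d+u$, and return $\hat h(x)=[x^\top\hat\theta]_1$. The sets $\{x:|x^\top v|>\epsilon\}$ are unions of two halfspaces, so they form a class of VC dimension $O(d)$. By the relative-deviation VC inequality, with probability at least $1-\delta/2$, every such set $S$ satisfies
$$\Pr(x\in S)\le\frac2n\sum_i\mathbf 1\{x_i\in S\}+O\Big(\frac{d\log(en/d)+\log(1/\delta)}n\Big).$$
Take $v=\hat\theta-\theta^*$ and integrate against $q\epsilon^{q-1}\,d\epsilon$ over $[0,2]$. Since $|\hat h-f|\le\min\{2,|x^\top v|\}$, the claim follows from (6). ∎

## Appendix C: Proof of Theorem 4 (Statistical Lower Bound)

Let $U$ be the uniform law on $\{\pm1\}^d$, and let $r=c(d/n)^{1/q}$ for a small constant $c=c(q)$. The Euclidean ball of radius $r$ contains an $r/4$-separated set $\Theta$ with $|\Theta|\ge4^d$.

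**The design.** For $\theta\in\Theta$, draw $x$ from $U$ conditioned on $G_\theta=\{|x^\top\theta|\le1/2\}$. The Khintchine and Markov inequalities give $U(G_\theta^c)\lesssim r^q$, which is at most $1/24$ for small $c$. Since $\mathbb E_U(v^\top x)^4\le3\|v\|_2^4$, Cauchy–Schwarz shows that every event $G$ with $U(G)\ge11/12$ satisfies
$$\mathbb E_U[(v^\top x)^2\mathbf 1_G]\ge\|v\|_2^2/2.\tag{7}$$
Thus $\Sigma\succeq I/2$, and Khintchine's inequality gives Assumption 2 with $K=2\sqrt p$.

**The response.** If $x^\top\theta=0$, set $y=0$. Otherwise, let $m=\lceil|x^\top\theta|/r\rceil$, so that $mr\le1$. Set
$$y=\operatorname{sign}(x^\top\theta)(mr)^{1-q}\quad\text{with probability }|x^\top\theta|(mr)^{q-1},$$
and $y=0$ with the remaining probability. The conditional mean is $x^\top\theta$, and the conditional $\alpha$-moment is $|x^\top\theta|/(mr)\le1$. Call the joint law $P_\theta$.

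**Information.** Define a reference law $Q$ under which $x\sim U$ and $y$ is independent of $x$. Give each value $\pm(mr)^{1-q}$, $m\ge1$, probability $r^q2^{-m-1}$, and give $0$ probability $1-r^q$. Then
$$\mathrm{KL}(P_\theta\|Q)\le\log\frac1{U(G_\theta)}+\log\frac1{1-r^q}+\mathbb E\big[(mr)^q\log(m^q2^{m+1})\mathbf 1\{x^\top\theta\ne0\}\big]\lesssim r^q,$$
because $x^\top\theta/r$ has sub-Gaussian tails. For small $c$, we get $n\,\mathrm{KL}(P_\theta\|Q)\le\frac14\log|\Theta|$. By Fano's inequality, every estimator of $\theta\in\Theta$ errs with probability at least $1/4$ for some $\theta$.

**Separation.** Suppose a predictor has loss at most $(r/12)^q$ under both $P_\theta$ and $P_{\theta'}$. Then $x^\top(\theta-\theta')\mathbf 1_{G_\theta\cap G_{\theta'}}$ has $L_2(U)$ norm at most $r/6$. By (7), this forces $\theta=\theta'$. A predictor with such a loss therefore identifies $\theta$, and the theorem follows. ∎

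## Appendix D: Proof of Theorem 5 (Computational Lower Bound)

We prove (a), and then give the changes for (b). We may assume $\beta\ge1$. Fix a small $\xi\in(0,1/10)$. All asymptotics are as $d\to\infty$, with constants depending on $p$, $q$ and $\xi$. Set
$$k=d^{1/2-\xi},\qquad b=\frac{d^\xi}{\sqrt k},\qquad\eta=\frac1{kb}=\frac{d^{-\xi}}{\sqrt k},\qquad m=\lceil1/\xi\rceil,$$
$$\pi=b^q,\qquad n=\lfloor k/b^q\rfloor,\qquad\rho=d^{-\xi}\min\{n^{-1/2},k^{-p/2}\}.$$
Then $b$, $k\pi$, $k\rho$ and $\rho k^{p/2}$ all tend to $0$. Moreover, $n=d^{(q+2)/4-O(\xi)}$, so for sufficiently small $\xi$,
$$d^\beta=o(\rho n).\tag{8}$$

By invertibility of the Vandermonde matrix, there are constants $c_0,\dots,c_m$ with
$$\sum_{\ell=0}^mc_\ell\,\ell^i=\mathbf 1\{i=1\}\qquad(0\le i\le m).\tag{9}$$
Let $U$ be uniform on $\{\pm1\}^d$. For $T\subseteq[d]$, let $U_T$ be $U$ conditioned on $x_j=1$ for all $j\in T$.

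In Section D.4 we construct distributions whose conditional $\alpha$-moments are at most a constant $\nu_0$. Set $c=\nu_0^{-1/\alpha}/4$, and suppose an efficient learner satisfies (2). Rescaling the responses gives a learner that satisfies (2) with tolerance $1/4$ under the moment bound $\nu_0$. We use this learner to contradict Assumption 3.

### D.1 The Input Matrix

Start from an instance with
$$N_1=\lceil nd^\xi\rceil,\quad k_1=\lceil\rho N_1\rceil,\qquad N_2=\lceil d^{1+\xi}\rceil,\quad k_2=\lceil2kN_2/d\rceil .$$
Here $k_1=O(\sqrt n)=o(\sqrt{N_1})$ and $k_2=O(\sqrt d)=o(\sqrt{N_2})$. Keep the first $2n$ rows and the first $d$ columns.

Drawing $s$ balls from a two-colour urn of size $N$, with or without replacement, gives laws within total variation $O(s/N)$ [Diaconis and Freedman, 1980]. Changing a Bernoulli parameter by at most $1/N$ costs at most another $s/N$. Up to total variation $o(1)$, we may therefore assume that in the planted case each row is planted independently with probability $\rho$, and each column independently with probability $2k/d$.

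### D.2 The Test

1. Mark each $i\in[n]$ as *rare* independently with probability $\pi$. For rare $i$, draw $\ell_i$ uniformly from $\{0,\dots,m\}$, draw $x_i\sim U$, and set $y_i=(m+1)c_{\ell_i}b^{1-q}$.
2. For each column $j$, compute $\lambda_j=\prod_{i\text{ rare}}(1+\ell_i\eta x_{ij})$. Keep column $j$ of the input with probability $\min\{1,\lambda_j/2\}$. Otherwise overwrite it with fresh uniform signs. Call the resulting rows $z_1,\dots,z_{2n}$.
3. For each non-rare $i\le n$, draw a uniform sign $y_i$ and set $x_i=y_iz_i$.
4. Train $\hat h$ on $(x_i,y_i)_{i\le n}$.
5. Let $Z$ count the rows among $z_{n+1},\dots,z_{2n}$ at which $\hat h>1/2$. Let $Z'$ be the same count for $n$ fresh draws from $U$. Declare "planted" if $Z\ge\rho n/2$ and $Z'\le\rho n/8$.

Suppose the input is uniform. Given $\hat h$, the counts $Z$ and $Z'$ have the same binomial law. If its mean is at most $\rho n/4$, the condition on $Z$ has probability $e^{-\Omega(\rho n)}$. Otherwise the condition on $Z'$ has probability $e^{-\Omega(\rho n)}$. So the test declares "planted" with probability $o(1)$.

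From now on, suppose the input is planted.

### D.3 The Law of the Sample

Let $T$ be the set of planted columns kept in Step 2. Condition on $T$ and on all choices in Step 1. The rows $z_i$ are then i.i.d. from $(1-\rho)U+\rho U_T$.

We compare $T$ and the rare covariates with an *ideal* experiment. In it, each column belongs to $T$ independently with probability $\kappa=k/d$. Given $T$ and $\ell_i=\ell$, the covariate $x_i$ has density
$$F_\ell(x)=\prod_{j\in T}(1+\ell\eta x_j)$$
with respect to $U$, independently across rare indices.

Condition on the rare indices and their labels $\ell_i$. With probability $1-o(1)$, there are at most $2k$ rare indices. In both experiments, the pairs $\big(\mathbf 1\{j\in T\},(x_{ij})_{i\text{ rare}}\big)$ are independent across $j$. Write $\lambda=\lambda_j$ and $\lambda'=\min\{\lambda,2\}$. Relative to uniform signs, the densities of one pair are as follows.

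| | $j\in T$ | $j\notin T$ |
|---|---|---|
| Actual | $\kappa\lambda'$ | $1-\kappa\lambda'$ |
| Ideal | $\kappa\lambda$ | $1-\kappa$ |

Their squared Hellinger distance is at most $\kappa\,\mathbb E(\lambda-2)_++\kappa^2$. For $s=\log_2d$, the inequalities $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$ give
$$\mathbb E\lambda^s\le\exp(s^2km^2\eta^2)=1+o(1).$$
Hence $\mathbb E(\lambda-2)_+\le2^{1-s}\mathbb E\lambda^s\le4/d$. Summing over the columns, the total squared Hellinger distance is at most $4k/d+k^2/d=o(1)$. We may therefore work in the ideal experiment.

In that experiment, Chebyshev's inequality shows that, with probability $1-o(1)$,
$$\big||T|/k-1\big|\le b.\tag{10}$$
Fix such a $T$. The training samples are i.i.d. from a law $Q_T$ and are independent of the held-out rows. The law $Q_T$ is a mixture of three kinds of samples:

- **Plain**, with probability $(1-\pi)(1-\rho)$: $x\sim U$, and $y$ is an independent uniform sign.
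- **Planted**, with probability $(1-\pi)\rho$: $y$ is a uniform sign, and $x=yz$ with $z\sim U_T$.
- **Rare**, with probability $\pi$: $\ell$ is uniform, $x$ has density $F_\ell$, and $y=(m+1)c_\ell b^{1-q}$.

### D.4 A Nearby Well-Specified Model

Let $f(x)=k^{-1}\sum_{j\in T}x_j$ and $G=\{x:|f(x)|\le b\}$. Under $U$, and under each density $F_\ell$, the mean of $f$ is $o(b)$. Hoeffding's inequality therefore gives $G^c$ probability $\exp(-\Omega(d^{2\xi}))$ under each of these laws.

Let $Q_T'$ be $Q_T$ conditioned on the event that the sample is planted or $x\in G$. Then $\mathrm{TV}(Q_T^{\otimes n},Q_T'^{\otimes n})=o(1)$. Define
$$g(x)=\mathbb E_{Q_T'}[y\mid x],\qquad\Delta(x)=f(x)-g(x).$$

**Planted points.** At these points $f(x)=y|T|/k$. By (10), they lie outside $G$, the response is determined by $x$, and $|\Delta(x)|\le b$.

**Points of $G$.** Here $0\le F_\ell(x)\le\exp(\ell f(x)/b)\le e^m$. Before normalization, the density of $x$ relative to $U$ is
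$$\phi(x)=(1-\pi)(1-\rho)+\frac\pi{m+1}\sum_\ell F_\ell(x)=1+O(\rho+\pi).\tag{11}$$
Consequently, on $G$,
$$g(x)=\frac b{\phi(x)}\sum_\ell c_\ell F_\ell(x)=O(b),\qquad\mathbb E_{Q_T'}[|y|^\alpha\mid x]=O(1+\pi b^{-q})=O(1).$$

Expand $F_\ell=\sum_i(\ell\eta)^ie_i$, where $e_i$ is the elementary symmetric polynomial of degree $i$ in $(x_j)_{j\in T}$. By (9),
$$\sum_\ell c_\ell F_\ell=\eta e_1+R=f/b+R,$$
where $R$ contains only terms of degree above $m$.

Bonami's inequality bounds the $L_q(U)$ norm of a degree-$i$ polynomial by $(q-1)^{i/2}$ times its $L_2(U)$ norm [O'Donnell, 2014]. Thus $\|e_i\|_{L_q(U)}\le(2qk)^{i/2}$, and
$$\|R\|_{L_q(U)}\le\sum_\ell|c_\ell|\sum_{i>m}\big(m\sqrt{2q}\,d^{-\xi}\big)^i=O(1/d).$$
With (11), this gives $|\Delta|=O\big(b(\rho+\pi+|R|)\big)$ on $G$. Adding the planted points and using $nb^q\le k$, we obtain
$$n\,\mathbb E_{Q_T'}|\Delta(x)|^q=O\big(k(\rho+\pi+1/d)\big)=o(1).\tag{12}$$

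**Exact linearity.** For large $d$, we have $|\Delta|\le1$ throughout the support. Define $P_T$ by drawing $(x,y)\sim Q_T'$ and then, with probability $|\Delta(x)|^q$, replacing $y$ by
$$g(x)+\operatorname{sign}(\Delta(x))\,|\Delta(x)|^{1-q}.\tag{13}$$
The conditional mean becomes exactly $g+\Delta=f$. The conditional $\alpha$-moment increases by at most $2|g|^\alpha+2$, so it is bounded by a constant $\nu_0$ independent of $d$ and $T$. By (12), $\mathrm{TV}(Q_T'^{\otimes n},P_T^{\otimes n})=o(1)$.

**The design.** Let $\mu_T$ be the covariate law under $P_T$. On $G$, it has density $1+o(1)$ relative to $U$, uniformly. Its remaining mass is $(1+o(1))\rho$ and is distributed as $\pm z$ with $z\sim U_T$.

Since $d\,U(G^c)=o(1)$, we have $\Sigma\succeq(1-o(1))I$. Hence $x^\top\Sigma^{-1}x\le(1+o(1))d$. For unit $v$, Khintchine's inequality gives
$$\mathbb E_{\mu_T}|v^\top x|^p\le(1+o(1))\,p^{p/2}+2\rho\big(\sqrt{2k}+\sqrt p\big)^p=(1+o(1))\,p^{p/2}.$$
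So Assumption 2 holds with $K=2\sqrt p$.

### D.5 The Test Succeeds

The training sample is within total variation $o(1)$ of $P_T^{\otimes n}$. By (2) and (8), with probability at least $1/2-o(1)$,
$$\mu_T\big(|\hat h-f|>1/4\big)\le d^\beta/n=o(\rho).$$
We have $f\le1/4$ on $G$, and $f>3/4$ on the support of $U_T$. As measures, $\mu_T\ge\frac12\mathbf 1_GU$ and $\mu_T\ge\frac\rho4U_T$. It follows that
$$U(\hat h>1/2)=o(\rho),\qquad U_T(\hat h>1/2)=1-o(1).$$

Given such a predictor, $Z$ is binomial with mean at least $(1-o(1))\rho n$, and $Z'$ is binomial with mean $o(\rho n)$. Since $\rho n\to\infty$, the test then declares "planted" with probability $1-o(1)$. Its advantage is therefore at least $1/2-o(1)$, which contradicts Assumption 3. This proves (a).

### D.6 Changes for Part (b)

Keep $k$ and $b$, and set $\pi=0$ and $n=\lfloor d/(4b^q)\rfloor$. Define $\rho$ from this $n$ as before. Now $n=d^{(q+4)/4-O(\xi)}$, so (8) holds in the range of case (b) for small $\xi$.

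There are no rare samples, and Step 2 keeps each column with probability $1/2$. The actual and ideal experiments coincide. We have $g=0$ on $G$, so $|\Delta|\le b$ throughout the support.

Define $P_T$ by (13). It satisfies the same moment and design conditions as before. In place of (12), we use that each response is replaced with probability at most $b^q$, so $P_T\ge(1-b^q)Q_T'$ as measures. The learner fails under $P_T^{\otimes n}$ with probability at most $e^{-d}$. It therefore fails under $Q_T'^{\otimes n}$ with probability at most
$$(1-b^q)^{-n}e^{-d}\le e^{2nb^q-d}\le e^{-d/2}.$$
The argument of Section D.5 now gives advantage $1-o(1)$, again contradicting Assumption 3. ∎
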